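\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\pool}{\mathcal{P}}

\begin{document}

\title{Time-Varying Multi-Objective Optimization:\\ A Kraft Inequality and a Capacity Theorem for Tradeoff Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single decision has to serve $n$ convex Lipschitz objectives that drift on a compact domain. Given targets for the $n$ dynamic regrets that some trajectory meets in hindsight, we ask by what factors $c_i$ an online method must exceed them. In the limit of long horizons and slow drift, with targets at least proportional to the horizon, the factors are achievable if $\sum_i\exp(1-c_i)\le1$, and only if $\sum_i\exp(-c_i)\le 1$. In the same limit, each priority vector $\alpha$ yields a method whose factor for every weighting $w$ of the objectives is at most the relative entropy $\KL(w\|\alpha)$ plus a logarithmic term, and every online method is dominated by one of these up to a logarithmic term. Consequently, the optimal worst-case factor over any family of weightings is the Shannon capacity of that family, up to an additive term that is logarithmic in the capacity and independent of $n$. The upper bounds use a fixed number of proximal-gradient steps per update. The lower bounds allow randomization and unlimited computation.
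\end{abstract}

\noindent\textbf{Keywords:} Time-varying $\cdot$ Multi-objective $\cdot$ Regret bound $\cdot$ Kraft inequality $\cdot$ Channel capacity

\section{Introduction and Preliminaries}

Many systems have to balance several criteria while their data keep changing. A power network is operated for cost, emissions and reliability under a varying load, and a deployed predictor serves several populations whose distributions drift. Each criterion has its own dynamic regret, measured against its own moving minimum. When the criteria conflict, these regrets cannot all be small, even for a planner who knows the future. An online method faces a further difficulty: it may sacrifice a criterion today and learn tomorrow that this was the one to protect.

Shafiei and Marecek \cite{SM} proposed to assess online methods by \emph{tradeoff regret bounds}, which translate a vector $\alpha$ of priorities into a guarantee for each objective. Their algorithm averages one proximal-gradient step per objective with the coefficients $\alpha_i$, and the bound they state for objective $i$ carries the factor $1/\alpha_i$. This raises two questions. Which tradeoffs can an online method guarantee at all? And is a vector of priorities enough to describe the best ones?

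We answer both questions up to lower-order terms, for convex Lipschitz objectives on a compact domain. The user names a target $B_i$ for the regret of each objective, and we assume that some trajectory meets all the targets in hindsight. For a weighting $w$ of the objectives, let $c(w)$ be the worst-case value of $\sum_iw_i\Reg_i/B_i$ for a given method, and let $c_i$ be its value when $w$ selects objective $i$. These quantities are taken in the limit of long horizons and slow drift, with targets at least proportional to the horizon; see \eqref{eq:profile}.

Our contributions are the following.
\begin{itemize}
\item \emph{A Kraft inequality} (Theorem~\ref{thm:kraft}). For every $\alpha$, averaging proximal-gradient steps with adaptive coefficients gives $c_i\le1+\ln(1/\alpha_i)$. Conversely, for every method there is an $\alpha$ with $c_i\ge\ln(1/\alpha_i)$ for all $i$. This determines the achievable region to within an additive $1$ in each coordinate.
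\item \emph{Priority vectors describe all efficient tradeoffs} (Theorem~\ref{thm:complete}). For every method there is a single $\alpha$ for which our algorithm has factor at most $c(w)+6\ln(c(w)+8)+12$, for all weightings $w$ at once.
\item \emph{A capacity theorem} (Corollary~\ref{cor:cap}). For any family $W$ of weightings, the optimal value of $\sup_{w\in W}c(w)$ is $\Capa(W)\pm O(\ln(\Capa(W)+2))$, where $\Capa(W)$ is the capacity of the channel whose rows are the elements of $W$.
\item \emph{Targets of unknown size} (Theorem~\ref{thm:scale}). The leading term $\Capa(W)$ is still achievable when only the ratios between the targets are given.
\end{itemize}

Logarithms are natural, and $\Delta_n$ is the unit simplex in $\R^n$. Put $\KL(w\|\alpha)=\sum_iw_i\ln(w_i/\alpha_i)$. For a finitely supported distribution $\nu$ on $\Delta_n$ with mean $\bar w$, and a nonempty set $W\subseteq\Delta_n$, put
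\[
I(\nu)=\E_{w\sim\nu}\KL(w\|\bar w),\qquad \Capa(W)=\sup\{I(\nu):\nu\text{ finitely supported in }W\}.
\]
We use two standard facts. The first follows from Jensen's inequality:
\begin{equation}\label{eq:dv}
\sum_iw_iy_i\le\KL(w\|\alpha)+\ln\sum_i\alpha_i\exp(y_i)\qquad(w,\alpha\in\Delta_n,\ y\in\R^n).
\end{equation}
The second is the redundancy--capacity theorem:
\begin{equation}\label{eq:redcap}
\text{there is }\alpha\in\Delta_n\text{ with }\KL(w\|\alpha)\le\Capa(W)\text{ for all }w\in W.
\end{equation}
For finite $W$ this is \cite[Theorem 13.1.1]{CT}. The general case follows because the sets $\{\alpha:\KL(w\|\alpha)\le\Capa(W)\}$ are compact and any finitely many of them intersect.

We also use $h(a)=a-2\ln(a+2)$, which is convex and increasing on $[0,\infty)$. For $a,y\ge0$,
\begin{equation}\label{eq:invert}
h(a)\le y\quad\Longrightarrow\quad a\le y+2\ln(y+2)+2.
\end{equation}
Indeed, if $a'$ denotes the right-hand side, then $(a'+2)/(y+2)\le2+\ln2<\exp(1)$, so $h(a')>y$.

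\section{Related work}

Dynamic regret for a single convex objective goes back to Zinkevich \cite{Z}. Besbes, Gur and Zeevi \cite{BGZ} measured the drift by changes in function values, as we do. Kamijima, Marumo and Takeda \cite{KMT} recently obtained accelerated tracking rates under this type of assumption. The averaged step that we use comes from \cite{SM}, and our estimate for it is close to Yu's analysis of the proximal average \cite{Yu}. We do not rely on the regret theorem of \cite{SM}. Its proof uses $\|a-b\|^2\ge\|a-c\|^2-\|c-b\|^2$, which fails when $b$ is the midpoint of two distinct points $a$ and $c$.

With several criteria, the best performance in hindsight is in general out of reach online \cite{MTY,MPS}, so multiplicative guarantees are natural. The closest results come from online load balancing. Aspnes et al.\ \cite{AAFPW} obtained the factor $O(\log n)$ for the largest load by an exponential potential, and Caragiannis \cite{Car} improved the constant. Azar, Naor and Rom \cite{ANR} proved a lower bound of $\ln n$ for randomized algorithms by removing machines in a random order. Im et al.\ \cite{IKKP} used attainable target vectors as the benchmark in vector scheduling. Kesselheim and Singla \cite{KS} obtained the ratio $\Theta(\min\{p,\log n\})$ for online learning with $\ell_p$ norms of vector costs, and Kesselheim, Molinaro and Singla \cite{KMS} obtained polylogarithmic ratios for symmetric norms. The last two papers do not assume that the cost vector of the comparator is known, so for general norms their benchmark is stronger than ours. Koolen \cite{Koo} studied a different tradeoff, between the regrets to several experts under one loss.

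Our upper bounds adapt the potential method of \cite{AAFPW}, combined with a no-regret method as in \cite{KS}. The main novelty lies in the lower bounds, which match the upper bounds, with leading constant one, for unequal priorities and arbitrary families of weightings. We are not aware of an earlier characterization of this kind. The proofs combine random elimination \cite{ANR} with the random codebooks and likelihood-ratio thresholds of Shannon \cite{Sha}. A related ranking of independent samples, also with an overhead logarithmic in the mutual information, appears in the work of Li and El Gamal \cite{LE}.

\section{Problem Formulation}

At each time $t\in[T]=\{1,\dots,T\}$, the decision maker receives objectives $\phi_{i,t}=f_{i,t}+g_{i,t}$, $i\in[n]$, and then chooses $x^t$ in a set $X\subset\R^N$. The number $n\ge2$ and the positive constants $D,G,L$ below are fixed. The dimension $N$ is arbitrary.

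\begin{assume}[Problem Structure]\label{as:structure}
The set $X$ is nonempty, compact and convex, with diameter at most $D$. For all $i$ and $t$:
\begin{itemize}
\item[(i)] $f_{i,t}:\R^N\to\R$ is convex and has an $L$-Lipschitz gradient;
\item[(ii)] $g_{i,t}$ is convex and lower semicontinuous, with domain $X$;
\item[(iii)] $\phi_{i,t}$ is $G$-Lipschitz on $X$.
\end{itemize}
\end{assume}

\begin{assume}[Slow Changes]\label{as:slow}
For a known $e>0$, we have $|\phi_{i,t+1}(x)-\phi_{i,t}(x)|\le e$ for all $i$, all $t<T$ and all $x\in X$.
\end{assume}

The dynamic regret of a trajectory $u=(u^1,\dots,u^T)\in X^T$ on objective $i$ is
\[
\Reg_i(u)=\sum_{t=1}^Tr_{i,t}(u^t),\qquad r_{i,t}(x)=\phi_{i,t}(x)-\min_{X}\phi_{i,t}\in[0,GD].
\]
We write $\Reg_i$ for the regret of the decision maker. A target $B\in(0,\infty)^n$ is \emph{attainable} if some trajectory $u$ has $\Reg_i(u)\le B_i$ for all $i$. The ratios $\Reg_i/B_i$ do not depend on the units in which the individual objectives are measured.

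Fixed scalarization gives a first guarantee. Let $\alpha\in\Delta_n$ be positive, and let $x^t$ minimize $\sum_j\alpha_j\phi_{j,t}/B_j$. If $B$ is attainable, then $\sum_j\alpha_j\Reg_j/B_j\le1$, so $\Reg_i\le B_i/\alpha_i$. This factor is sharp for that rule. Suppose that a first period offers a choice between regret $(1/\alpha_i-1-\delta)B_i$ on objective $i$, for a small $\delta>0$, and regret $B_j$ on every $j\ne i$. Suppose that a second period offers a choice between regret $B_i$ on objective $i$ and a very large regret on another objective. The target is attainable, but the rule charges objective $i$ both times.

\section{The Algorithm and Preliminaries}

Define the proximal-gradient step $P_{i,t}(x)=\mathrm{prox}_{Cg_{i,t}}(x-C\nabla f_{i,t}(x))$.

\begin{assume}[Processing Power]\label{as:power}
For a fixed $K\ge1$, each time step allows $2K$ evaluations of each $P_{i,t}$ and two evaluations of each $\phi_{i,t}$.
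\end{assume}

The step size $C$ and the resulting optimization error $\err$ are
\begin{equation}\label{eq:err}
C=\min\Big\{\frac1L,\Big(\frac{D^2e}{KG^4}\Big)^{1/3}\Big\},\qquad
\err=T\Big(D\sqrt{\frac{2e}{CK}}+\frac{CG^2}{2}\Big)+\frac{D^2}{2CK}.
\end{equation}
Thus $\lim_{T\to\infty}\err/T\le2(G^2D^2e/K)^{1/3}+D\sqrt{2Le/K}$, which tends to zero with $e$.

Algorithm~\ref{alg} takes convex, nondecreasing, differentiable potentials $\Phi_i$ on $[0,\infty)$ with $\sum_i\Phi_i'(0)>0$. They determine how quickly the coefficient of an objective grows as it uses up its target. The auxiliary points $z^{t,i}$ serve only to estimate the unknown minima.

\begin{algorithm}[t]
\caption{Proximal-Gradient Averaging with Adaptive Coefficients}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} target $B$, potentials $\Phi_1,\dots,\Phi_n$, and a point $x^{0,K}\in X$.
\STATE $\beta_i\gets B_i+\err+GD$ and $a_{i,0}\gets0$ for all $i$.
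\FOR{$t=1,\dots,T$}
\STATE Choose $\lambda_t\in\Delta_n$ with $\lambda_{i,t}$ proportional to $\Phi_i'(a_{i,t-1})/\beta_i$.
\STATE $x^{t,0}\gets x^{t-1,K}$.
\STATE $x^{t,k}\gets\sum_i\lambda_{i,t}P_{i,t}(x^{t,k-1})$ for $k=1,\dots,K$.
\STATE Output $x^t\gets\frac1K\sum_{k=1}^Kx^{t,k}$.
\STATE For each $i$, let $z^{t,i}$ be the output of a separate copy of lines 5--7 that always puts coefficient $1$ on objective $i$.
\STATE $\ell_{i,t}\gets\max\{0,\phi_{i,t}(x^t)-\phi_{i,t}(z^{t,i})\}$ and $a_{i,t}\gets a_{i,t-1}+\ell_{i,t}/\beta_i$ for all $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We compare it with arbitrary \emph{methods}. A method is given $X,T,e,B$ and chooses $x^t$ as a possibly randomized function of the objectives up to and including time $t$. It need not obey Assumption~\ref{as:power}. We use two measures of performance.
\begin{enumerate}
\item[(A)] The ratios $\Reg_i/B_i$ on a given instance.
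\item[(B)] The \emph{tradeoff profile} of the method, defined for $w\in\Delta_n$ by
\begin{equation}\label{eq:profile}
c(w)=\sup_{\rho>0}\ \limsup_{e\downarrow0}\ \limsup_{T\to\infty}\ \sup\ \sum_iw_i\frac{\E\,\Reg_i}{B_i}\ \in[0,\infty].
\end{equation}
The inner supremum is over the instances satisfying Assumptions~\ref{as:structure} and~\ref{as:slow} and their attainable targets with $\min_iB_i\ge\rho T$. We write $c_i$ for the value of $c$ at the $i$th vertex of $\Delta_n$.
\end{enumerate}
The limits remove the optimization error and leave the cost of not knowing the future. Since regrets are nonnegative, $c(w)\ge w_ic_i$ whenever $w_i>0$. If decisions must be made before the current objectives arrive, one can play the previous output of Algorithm~\ref{alg}. This adds at most $2eT+GD$ to each regret and preserves all our bounds on the profile.

The first lemma controls the inner loop when the coefficients come from nondecreasing weights.

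\begin{lem}\label{lem:inner}
Suppose that, for $t_0\le t\le t_1$, lines 5--7 use $\lambda_{i,t}=p_{i,t}/Z_t$, where each $p_{i,t}\ge0$ is nondecreasing in $t$ and $Z_t=\sum_ip_{i,t}>0$. Then every trajectory $u$ satisfies
\[
\sum_{t=t_0}^{t_1}\sum_ip_{i,t}\,r_{i,t}(x^t)\le\sum_ip_{i,t_1}\big(\Reg_i(u)+\err\big).
\]
\end{lem}

\begin{proof}
Let $x,v\in X$, $y_i=P_{i,t}(x)$ and $x^+=\sum_i\lambda_{i,t}y_i$. Since $C\le1/L$, the proximal-gradient inequality \cite[Theorem 10.16]{Beck} gives
\[
\phi_{i,t}(y_i)-\phi_{i,t}(v)\le\frac{\|x-v\|^2-\|y_i-v\|^2}{2C}.
\]
By the Lipschitz property, $\phi_{i,t}(x^+)\le\phi_{i,t}(y_i)+\|y_i-x^+\|^2/(2C)+CG^2/2$. Moreover,
\[
\sum_i\lambda_{i,t}\|y_i-v\|^2=\|x^+-v\|^2+\sum_i\lambda_{i,t}\|y_i-x^+\|^2.
\]
Combine these three relations, average over the $K$ steps, and use convexity. This yields
\begin{equation}\label{eq:round}
\sum_i\lambda_{i,t}\big(r_{i,t}(x^t)-r_{i,t}(v)\big)\le\frac{\|x^{t-1,K}-v\|^2-\|x^{t,K}-v\|^2}{2CK}+\frac{CG^2}{2}.
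\end{equation}

Split $[T]$ into consecutive blocks of length $\tau=\lceil D/\sqrt{2CKe}\rceil$, the last possibly shorter. Let $v^t$ be the average of $u$ over the block containing $t$. Convexity and Assumption~\ref{as:slow} give
\[
\Reg_i(v)\le\Reg_i(u)+\err_1,\qquad \err_1=e(\tau-1)T.
\]
Let $d_t$ be the left-hand side of \eqref{eq:round} at $v=v^t$. Telescoping within each block shows that the sum of $d_t$ over any interval is at most
\[
\err_2=\Big(\frac T\tau+1\Big)\frac{D^2}{2CK}+\frac{TCG^2}2.
\]
With the convention $Z_{t_0-1}=0$, summation by parts gives
\[
\sum_{t=t_0}^{t_1}Z_td_t=\sum_{t=t_0}^{t_1}(Z_t-Z_{t-1})\sum_{t'=t}^{t_1}d_{t'}\le Z_{t_1}\err_2.
\]
Also $\sum_{t=t_0}^{t_1}p_{i,t}r_{i,t}(v^t)\le p_{i,t_1}\Reg_i(v)$, because $r_{i,t}\ge0$. The lemma follows from $\err_1+\err_2\le\err$.
\end{proof}

Apply Lemma~\ref{lem:inner} to the copy that produces $z^{t,i}$, with $u^t$ a minimizer of $\phi_{i,t}$. It gives $\sum_tr_{i,t}(z^{t,i})\le\err$. Hence
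\begin{equation}\label{eq:loads}
0\le\ell_{i,t}\le r_{i,t}(x^t)\le GD,\qquad \Reg_i\le\sum_{t=1}^T\ell_{i,t}+\err.
\end{equation}
All our upper bounds follow from the next lemma.

\begin{lem}\label{lem:potential}
Suppose that lines 4--9 are run for $t_0\le t\le t_1$, from arbitrary values $a_{i,t_0-1}\ge0$. If some trajectory $u$ has $\Reg_i(u)+\err+GD\le\beta_i$ for all $i$, then
\[
\sum_i(\Phi_i-\Phi_i')(a_{i,t_1})\le\sum_i\Phi_i(a_{i,t_0-1}).
\]
\end{lem}

\begin{proof}
The weights $p_{i,t}=\Phi_i'(a_{i,t-1})/\beta_i$ are nonnegative and nondecreasing in $t$. By convexity and \eqref{eq:loads},
\[
\Phi_i(a_{i,t})-\Phi_i(a_{i,t-1})\le p_{i,t+1}\ell_{i,t}\le p_{i,t}\,r_{i,t}(x^t)+GD\,(p_{i,t+1}-p_{i,t}).
\]
Sum over $i$ and $t$ and apply Lemma~\ref{lem:inner}. The total increase of the potentials is at most
\[
\sum_ip_{i,t_1+1}\big(\Reg_i(u)+\err+GD\big)\le\sum_i\Phi_i'(a_{i,t_1}).\qedhere
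\]
\end{proof}

\section{Main Results}

We first treat guarantees for the individual objectives, then guarantees for all weightings, and finally targets of unknown size. Assumptions~\ref{as:structure} and~\ref{as:slow} are in force throughout, and all upper bounds respect Assumption~\ref{as:power}.

\begin{thm}[Kraft inequality]\label{thm:kraft}\leavevmode
\begin{enumerate}
\item[a)] Let $\alpha\in\Delta_n$. Run Algorithm~\ref{alg} with the potentials determined by $\Phi_i(0)=\alpha_i$ and $\Phi_i'(a)=\min\{1,\alpha_i\exp(a)\}$. If $B$ is attainable, then for every $i$ with $\alpha_i>0$,
\[
\Reg_i\le\Big(1+\ln\frac1{\alpha_i}\Big)(B_i+\err+GD)+\err.
\]
In particular, $c_i\le1+\ln(1/\alpha_i)$.
\item[b)] The profile of every method satisfies $\sum_i\exp(-c_i)\le1$.
\end{enumerate}
\end{thm}

The lower bound requires a construction that reveals only gradually which weighting will be used to judge the method.

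Let $\nu$ be a finitely supported distribution on $\Delta_n$, and let $Q\ge1$. Give contestants $1,\dots,Q$ independent weightings $w^1,\dots,w^Q$ with law $\nu$. Independently, draw a uniformly random ordering $k_1,\dots,k_Q$ of the contestants. The stages run in the order $s=Q,Q-1,\dots,1$. The survivors at stage $s$ are $S_s=\{k_1,\dots,k_s\}$, and $k_s$ leaves after that stage. We call $k_1$ the winner. The \emph{history} at stage $s$ consists of $w^1,\dots,w^Q$ and the unordered sets $S_Q,\dots,S_s$.

A \emph{tournament} is a rule which, as a function of the history at stage $s$, assigns a set $A_{k,s}\subseteq[n]$ to each $k\in S_s$ and partitions $S_s$ into nonempty \emph{pools}. We require that the sets $A_{k_s,s}$, $s\in[Q]$, always be pairwise disjoint. Write $\mu_{k,s}=\sum_{i\in A_{k,s}}w_i^k$.

\begin{lem}\label{lem:tournament}
If a method has $c_i<\infty$ for at least two objectives, then for every tournament,
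\begin{equation}\label{eq:gain}
\E_{w\sim\nu}\,c(w)\ \ge\ \Gamma:=\E\,\mu_{k_1,1}+\sum_{s=2}^Q\frac1{s(s-1)}\,\E\sum_{\text{pools }\pool\text{ of }S_s}(|\pool|-1)\min_{k\in\pool}\mu_{k,s}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a finite game.} At stage $s$, a player sees the history and the pool $\pool$ that contains $k_s$, but not $k_s$ itself. The player chooses a distribution $\pi$ on $\pool$ and receives the load vector $y^s=\sum_{k\in\pool}\pi_k\mathbf 1_{A_{k,s}}\in\R^n$. We claim that every randomized player has
\begin{equation}\label{eq:game}
\E\Big\langle w^{k_1},\sum_sy^s\Big\rangle\ge\Gamma.
\end{equation}
Stage $1$ contributes $\E\mu_{k_1,1}$. Let $s\ge2$. Given the history, the pool $\pool$ is shown with probability $|\pool|/s$. Given also the pool and the player's random choices, $k_s$ is uniform in $\pool$, and the winner is uniform among the other $s-1$ survivors. Each $k\in\pool$ is therefore the winner with conditional probability $(1-1/|\pool|)/(s-1)$. In that event, $\langle w^{k_1},y^s\rangle\ge\pi_k\mu_{k,s}$. The conditional expectation of $\langle w^{k_1},y^s\rangle$ is thus at least
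\[
\frac{1-1/|\pool|}{s-1}\min_{k\in\pool}\mu_{k,s}.
\]
Averaging over the pools and summing over the stages proves \eqref{eq:game}.

\emph{Step 2: a slowly changing instance.} Relabel the objectives so that $c_1,c_2<\infty$, and fix $\Lambda\ge1$. For each stage $s$, form an $n\times(Q+2)$ matrix $M^s$. Its first $Q$ columns list the vectors $\mathbf 1_{A_{k,s}}$ for $k$ in the pool of $k_s$, in increasing order of $k$, with the last one repeated as necessary. Its remaining columns are $\Lambda\mathbf 1_{\{1\}}$ and $\Lambda\mathbf 1_{\{2\}}$. They ensure that every row contains a zero.

Let $X=\gamma(\Delta_{Q+2})^Q$, where $\gamma>0$ is small enough that the diameter is at most $D$. Write its points as $x=\gamma(\pi^Q,\dots,\pi^1)$. Give each stage, in order, a period of $J=\lfloor T/Q\rfloor$ time steps. At the $j$th time $t$ of the period for stage $s$, set
\[
f_{i,t}(x)=\gamma'\,\omega_j\,(M^s\pi^s)_i,\qquad \omega_j=\min\{1,\ e(j-1),\ e(J-j)\}.
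\]
Set $f_{i,t}=0$ at any remaining times, and let $g_{i,t}$ be the indicator function of $X$.

Choose $\gamma'>0$ with $\gamma'\Lambda\le1$ and $\gamma'\Lambda\sqrt{Q+2}\le\gamma G$. Assumption~\ref{as:structure} then holds. Assumption~\ref{as:slow} holds because $\omega_j$ changes by at most $e$ per step and vanishes at both ends of a period. Every objective has minimum zero.

Put $B_i=\gamma'\sum_j\omega_j$ for all $i$. Consider the constant trajectory that selects the column $\mathbf 1_{A_{k_s,s}}$ in block $s$. The selected sets are disjoint, so this trajectory attains $B$. For every $e>0$ and all large $T$, we have $B_i\ge\rho T$ with $\rho=\gamma'/(2Q)$. Neither $X$ nor $B$ depends on the random draws.

\emph{Step 3: the method as a player.} Let $\bar\pi^s$ be the $\omega$-weighted average of the blocks $\pi^s$ chosen by the method during the period for stage $s$. Then
\[
\Reg_i/B_i=\sum_s(M^s\bar\pi^s)_i.
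\]
Let $\eta$ be the total mass that the vectors $\bar\pi^s$ put on the last two columns. We have $\Lambda\eta\le\Reg_1/B_1+\Reg_2/B_2$. At each stage, move this mass to the first column. This defines a player of the game in Step 1, since the objectives revealed up to the end of period $s$ are determined by the history and the pool. The total load of this player on objective $i$ is at most $\Reg_i/B_i+\eta$.

We may assume that $c$ is finite on the support of $\nu$. Fix $\delta>0$. By \eqref{eq:profile}, we can choose $e$ and then $T$ so that, on every realization of the instance,
\[
\sum_iw_i\,\E\,\Reg_i/B_i\le c(w)+\delta
\]
for every $w$ in that support and for the first two vertices of $\Delta_n$. Here the expectation is over the method's randomness. Condition on the weightings and the ordering, which fixes both the instance and $w^{k_1}$, and then average. Since $w^{k_1}$ has law $\nu$, \eqref{eq:game} gives
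\[
\Gamma\le\E_{w\sim\nu}\,c(w)+\delta+\frac{c_1+c_2+2\delta}{\Lambda}.
\]
Let $\delta\to0$ and $\Lambda\to\infty$.
\end{proof}

We can now prove the first main result.

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
a) If $\alpha_i>0$, then $(\Phi_i-\Phi_i')(a)=\max\{0,a-\ln(1/\alpha_i)\}$. If $\alpha_i=0$, then $\Phi_i=0$. Since $\sum_i\Phi_i(0)=1$, Lemma~\ref{lem:potential} gives $a_{i,T}\le1+\ln(1/\alpha_i)$. By \eqref{eq:loads}, $\Reg_i\le\beta_ia_{i,T}+\err$. The bound on $c_i$ follows because $(\err+GD)/T$ vanishes in the limits of \eqref{eq:profile}.

b) If at most one $c_i$ is finite, the claim follows from $c_i\ge0$. Otherwise, let $\nu$ put mass
\[
\nu_i=\frac{\exp(-c_i)}{\sum_j\exp(-c_j)}
\]
on the $i$th vertex of $\Delta_n$. Say that a contestant with this weighting has type $i$.

At stage $s$, set $A_{k,s}=\{i\}$ if $k$ is the only survivor of type $i$, and set $A_{k,s}=\emptyset$ if $k$ shares its type with another survivor. Once the last contestant of a type leaves, that type never reappears. The disjointness requirement therefore holds. Put the survivors with nonempty sets in one pool and the others in a second pool, omitting a pool if it is empty.

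The expected number of survivors with nonempty sets is $s\sum_i\nu_i(1-\nu_i)^{s-1}$, and each has $\mu_{k,s}=1$. Lemma~\ref{lem:tournament} yields
\[
\sum_i\nu_ic_i\ \ge\ 1+\sum_{s=2}^Q\frac{s\sum_i\nu_i(1-\nu_i)^{s-1}-1}{s(s-1)}\ \ge\ \sum_i\nu_i\sum_{j=1}^{Q-1}\frac{(1-\nu_i)^j}{j},
\]
where the sums over $i$ are restricted to $\nu_i>0$. As $Q\to\infty$, the right-hand side tends to
\[
\sum_i\nu_i\ln\frac1{\nu_i}=\sum_i\nu_ic_i+\ln\sum_j\exp(-c_j).
\]
The last logarithm is therefore nonpositive.
\end{proof}

The numbers $c_i$ do not say how many objectives can be treated badly at the same time. For instance, a user may care about the average over the worst tenth of the objectives, or about averages over overlapping groups. Such requirements concern the whole profile. The next theorem shows that a single priority vector still suffices.

\begin{thm}[Completeness of priority vectors]\label{thm:complete}\leavevmode
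\begin{enumerate}
\item[a)] Let $\alpha\in\Delta_n$. Run Algorithm~\ref{alg} with $\Phi_i(a)=2\alpha_i\exp(a)/(a+2)$. If $B$ is attainable, then for all $w\in\Delta_n$,
\[
\sum_iw_i\,\frac{\Reg_i-\err}{B_i+\err+GD}\le\KL(w\|\alpha)+2\ln\big(\KL(w\|\alpha)+2\big)+2.
\]
In particular, the right-hand side bounds the profile $c^\alpha(w)$ of this algorithm.
\item[b)] For every method, with profile $c$, there is $\alpha\in\Delta_n$ such that for all $w\in\Delta_n$,
\[
\KL(w\|\alpha)\le c(w)+4\ln(c(w)+8)+8
\qquad\text{and}\qquad
c^\alpha(w)\le c(w)+6\ln(c(w)+8)+12.
\]
\end{enumerate}
\end{thm}

Part b) needs a more careful tournament, for two reasons. Weightings may overlap, so a departing contestant can use up objectives that matter to the winner. Also, the masses $\mu_{k,s}$ may differ, and the player can exploit the smallest one in a pool. The next lemma handles the first issue by likelihood-ratio thresholds and the second by pooling contestants of nearly equal mass.

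\begin{lem}\label{lem:info}
For every method and every finitely supported distribution $\nu$ on $\Delta_n$,
\[
\E_{w\sim\nu}\,c(w)\ge h(I(\nu))-5.
\]
\end{lem}

\begin{proof}
Write $I=I(\nu)$. We may assume that $I>0$ and that the left-hand side is finite. Then $\bar w$ has at least two positive coordinates, and $c_i<\infty$ for each of them. Thus Lemma~\ref{lem:tournament} applies. Coordinates with $\bar w_i=0$ play no role and are ignored.

Let $m=\lceil I\rceil+1$ and $\theta=1-1/m$. Define, for decreasing $s$,
\[
A_{k,s}=\{i:w_i^k>ms\,\bar w_i\}\setminus\bigcup_{s'>s}A_{k_{s'},s'}.
\]
These sets depend only on the history, and the disjointness requirement holds by construction. For each integer $j\ge0$, pool the survivors with $\mu_{k,s}\in(\theta^{j+1},\theta^j]$. The survivors with $\mu_{k,s}=0$ form one more pool.

\emph{Step 1: the cost of pooling.} In each pool, the smallest mass is at least $\theta$ times the largest. Hence
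\[
(|\pool|-1)\min_{k\in\pool}\mu_{k,s}\ge\theta\Big(\sum_{k\in\pool}\mu_{k,s}-\max_{k\in\pool}\mu_{k,s}\Big).
\]
The maxima of the pools sum to at most $s$, and also to at most $\sum_{j\ge0}\theta^j=m$. Given the history, the winner is uniform in $S_s$, so $\E\sum_{k\in S_s}\mu_{k,s}=s\,\E\mu_{k_1,s}$. Finally,
\[
\sum_{s\ge2}\frac{\min\{s,m\}}{s(s-1)}=\sum_{j=1}^{m-1}\frac1j+1\le\ln m+2.
\]
Substitution into \eqref{eq:gain} gives
\begin{equation}\label{eq:pooled}
\Gamma\ge\theta\sum_{s=2}^Q\frac{\E\mu_{k_1,s}}{s-1}-\ln m-2.
\end{equation}

\emph{Step 2: the cost of overlaps.} The weightings $w^{k_1},\dots,w^{k_Q}$ are independent with law $\nu$. Let $F_i$ be the event that $w_i^{k_{s'}}>ms'\bar w_i$ for some $s'\ge2$. This event is independent of $w^{k_1}$, and
\[
\Pr(F_i)\le\sum_{s'\ge1}\Pr_{w\sim\nu}\Big(\frac{w_i}{m\bar w_i}>s'\Big)\le\E_{w\sim\nu}\frac{w_i}{m\bar w_i}=\frac1m.
\]
Outside $F_i$, objective $i$ belongs to $A_{k_1,s}$ whenever $w_i^{k_1}>ms\bar w_i$.

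Draw $w$ from $\nu$, then an index $\iota$ from $w$, and put $Y=w_\iota/\bar w_\iota$. Then $\E\ln Y=I$, and the preceding observations give
\[
\E\mu_{k_1,s}\ge\theta\sum_i\E_{w\sim\nu}\big[w_i\mathbf 1\{w_i>ms\bar w_i\}\big]=\theta\Pr(Y>ms).
\]

\emph{Step 3: summing over the stages.} For every $y>0$,
\[
\sum_{s\ge2}\frac{\mathbf 1\{y>s\}}{s-1}\ge\ln\frac y2.
\]
This is clear for $y\le2$. For $y>2$, the sum is at least $\ln(\lceil y\rceil-1)$. The variable $Y$ is bounded, so we can take $Q\ge\max Y$ and apply this inequality to $y=Y/m$. Then \eqref{eq:pooled} yields
\[
\Gamma\ge\theta^2\big(I-\ln(2m)\big)-\ln m-2\ge I-\frac{2I}m-2\ln m-\ln2-2.
\]
Since $I\le m\le I+2$, the right-hand side is at least $I-2\ln(I+2)-5$.
\end{proof}

Taking the supremum over distributions supported in a nonempty set $W$ gives
\begin{equation}\label{eq:caplower}
\sup_{w\in W}c(w)\ge h(\Capa(W))-5.
\end{equation}

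\begin{proof}[Proof of Theorem~\ref{thm:complete}]
a) The function $\exp(a)/(a+2)$ is increasing and log-convex on $[0,\infty)$, so the potentials are admissible. They satisfy $\sum_i\Phi_i(0)=1$ and $(\Phi_i-\Phi_i')(a)=2\alpha_i\exp(h(a))$. Lemma~\ref{lem:potential} therefore gives $\sum_i\alpha_i\exp(h(a_{i,T}))\le1$. By convexity of $h$ and \eqref{eq:dv},
\[
h\Big(\sum_iw_ia_{i,T}\Big)\le\sum_iw_ih(a_{i,T})\le\KL(w\|\alpha).
\]
Now use \eqref{eq:invert} and $\Reg_i\le\beta_ia_{i,T}+\err$.

b) For each integer $j\ge1$, let $W_j=\{w:c(w)\le j\}$. If $W_j$ is nonempty, then \eqref{eq:caplower} and \eqref{eq:invert} give
\[
\Capa(W_j)\le j+7+2\ln(j+7).
\]
Choose $\alpha^j$ for $W_j$ by \eqref{eq:redcap}, or arbitrarily if $W_j$ is empty, and set
\[
\alpha=\sum_{j\ge1}\frac{\alpha^j}{j(j+1)}\in\Delta_n.
\]
There is nothing to prove when $c(w)=\infty$. Otherwise, take $j=\lfloor c(w)\rfloor+1$ and $y=c(w)+8$. Then
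\[
\KL(w\|\alpha)\le\KL(w\|\alpha^j)+\ln(j(j+1))\le y+4\ln y,
\]
which is the first assertion. Since $y\ge8$, we have $y+4\ln y+2\le\exp(1)\,y$. Part a) now gives $c^\alpha(w)\le y+6\ln y+4$, which is the second assertion.
\end{proof}

The optimal worst-case factor for any family of weightings follows at once.

\begin{cor}[Capacity theorem]\label{cor:cap}
Let $W\subseteq\Delta_n$ be nonempty and let $\kappa=\Capa(W)$. Then
\[
\kappa-2\ln(\kappa+2)-5\ \le\ \inf_{\text{methods}}\ \sup_{w\in W}c(w)\ \le\ \kappa+2\ln(\kappa+2)+2.
\]
\end{cor}

\begin{proof}
The lower bound is \eqref{eq:caplower}. For the upper bound, use Theorem~\ref{thm:complete}a) with the vector $\alpha$ from \eqref{eq:redcap}.
\end{proof}

Thus a near-optimal choice of priorities is the capacity-achieving output distribution of the channel $W$. As an example, let $W$ consist of all permutations of a vector $w$. The uniform distribution on $W$ and the uniform priority vector show that $\Capa(W)=\ln n+\sum_iw_i\ln w_i$. For the worst average over $k$ objectives, the optimal factor is therefore $\ln(n/k)$, up to an additive $O(\ln(\ln(n/k)+2))$.

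Finally, suppose that the user specifies only the desired proportions $b\in(0,\infty)^n$ of the regrets. The best scale in hindsight is
\[
\sigma^*=\min_{u\in X^T}\max_i\frac{\Reg_i(u)}{b_i}.
\]
Restarting with doubled guesses for $\sigma^*$ would lose a constant factor. We avoid that loss by raising the guess slowly and retaining the accumulated regrets.

\begin{thm}[Targets of unknown size]\label{thm:scale}
Let $\alpha\in\Delta_n$ and $0<\varepsilon\le1/2$. A variant of Algorithm~\ref{alg} that knows $b$, but not $\sigma^*$, satisfies, for all $w\in\Delta_n$,
\[
\sum_iw_i\frac{\Reg_i-\err}{b_i}\le\frac{\KL(w\|\alpha)+\varepsilon^{-1}\ln(1/\varepsilon)}{(1-\varepsilon)^2}\Big(\sigma^*+\frac{\err+2GD}{\min_ib_i}\Big).
\]
\end{thm}

\begin{proof}
Put $\theta=1-\varepsilon$, $M=\varepsilon^{-1/\varepsilon}$ and $\zeta=GD/\min_ib_i$. Then $M^\theta=\varepsilon M$ and $\ln M\ge1$. Define
\[
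R_{i,t}=\frac1{b_i}\sum_{t'\le t}\ell_{i,t'},\qquad \Pi_t(\sigma)=\sum_i\alpha_i\exp\Big(\frac{\theta R_{i,t}}{\sigma}\Big).
\]
Start with the guess $\sigma=\zeta$. While the guess is $\sigma$, run lines 4--9 with $\beta_i=\sigma b_i$, $a_{i,t}=R_{i,t}/\sigma$ and $\Phi_i(a)=\alpha_i\exp(\theta a)$. If $\Pi_t(\sigma)>M$ after time $t$, replace $\sigma$ by $(\sigma+\zeta)/\theta$ and begin a new phase.

We claim that the potential at the current guess is at most $M$ after every time step and any change of guess, and at most $M^\theta$ at the start of every phase. It is initially $1$. Suppose that $\Pi_{t-1}(\sigma)\le M$. Since $R_{i,t}\le R_{i,t-1}+\zeta$, Jensen's inequality for the power $\theta\sigma/(\sigma+\zeta)<1$ gives
\[
\Pi_t\Big(\frac{\sigma+\zeta}{\theta}\Big)\le\Pi_{t-1}(\sigma)^{\theta\sigma/(\sigma+\zeta)}\exp\Big(\frac{\theta^2\zeta}{\sigma+\zeta}\Big)\le M^\theta.
\]
This proves the claim by induction.

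Consider a phase with $\sigma\ge\sigma^*+(\err+GD)/\min_ib_i$. We have $\Phi_i-\Phi_i'=\varepsilon\Phi_i$, so Lemma~\ref{lem:potential} gives $\varepsilon\Pi_t(\sigma)\le M^\theta=\varepsilon M$ throughout this phase. Such a guess is never raised. The final guess therefore satisfies
\[
\sigma\le\frac1\theta\Big(\sigma^*+\frac{\err+2GD}{\min_ib_i}\Big),\qquad \Pi_T(\sigma)\le M.
\]
By \eqref{eq:dv}, $\sum_iw_iR_{i,T}\le(\sigma/\theta)(\KL(w\|\alpha)+\ln M)$. The theorem follows from \eqref{eq:loads}.
\end{proof}

For a family $W$ of large capacity $\kappa$, choose $\alpha$ by \eqref{eq:redcap} and $\varepsilon=\sqrt{(\ln\kappa)/\kappa}$. The factor multiplying $\sigma^*$ is then $\kappa+O(\sqrt{\kappa\ln\kappa})$ for all $w\in W$. The lower bound in Corollary~\ref{cor:cap} still applies, because an attainable target $B$, supplied as $b$, has $\sigma^*\le1$. The optimal factor is thus $(1+o(1))\kappa$ as $\kappa\to\infty$, whether or not the scale is known. For the worst single objective it is $(1+o(1))\ln n$.

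\section{Conclusions}

For slowly drifting convex Lipschitz objectives and attainable targets, regret factors obey the same laws as code lengths. The factors for individual objectives are characterized, to within $1$, by Kraft's inequality. The factors for weighted averages are characterized, up to logarithmic terms, by relative entropy with respect to one priority vector. Averaging proximal-gradient steps attains these tradeoffs, provided that the coefficients respond to the accumulated regrets.

Several questions remain open. We have not closed the additive gap in Theorem~\ref{thm:kraft}, and we do not know whether the logarithmic terms in Corollary~\ref{cor:cap}, or the larger overhead in Theorem~\ref{thm:scale}, are necessary. The error $\err$ is not claimed to be optimal in $e$ and $K$. Finally, our lower bounds let the dimension grow with the size of the tournament, so better tradeoffs may be possible in a fixed low dimension.

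\begin{thebibliography}{99}
\bibitem{AAFPW} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{Journal of the ACM}, 44(3), 1997.
\bibitem{ANR} Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2), 1995.
\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BGZ} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5), 2015.
\bibitem{Car} I. Caragiannis. Better bounds for online load balancing on unrelated machines. In \emph{SODA}, 2008.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem{IKKP} S. Im, N. Kell, J. Kulkarni and D. Panigrahi. Tight bounds for online vector scheduling. In \emph{FOCS}, 2015. arXiv:1411.3887.
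\bibitem{KMT} T. Kamijima, N. Marumo and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.
\bibitem{KMS} T. Kesselheim, M. Molinaro and S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. In \emph{SODA}, 2023. arXiv:2210.13755.
\bibitem{KS} T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. In \emph{COLT}, 2020. arXiv:2010.07346.
\bibitem{Koo} W. M. Koolen. The Pareto regret frontier. In \emph{NIPS}, 2013.
\bibitem{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.
\bibitem{MPS} S. Mannor, V. Perchet and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. In \emph{COLT}, 2014.
\bibitem{MTY} S. Mannor, J. N. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research}, 10, 2009.
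\bibitem{SM} A. Shafiei and J. Marecek. Time-varying multi-objective optimization: Tradeoff regret bounds. arXiv:2211.09774.
\bibitem{Sha} C. E. Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1(1), 1957.
\bibitem{Yu} Y. Yu. Better approximation and faster algorithm using the proximal average. In \emph{NIPS}, 2013.
\bibitem{Z} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
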